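\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\St}{\operatorname{St}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\ii}{\mathbf i}
\newcommand{\eps}{\varepsilon}

\title{A storage--degree trade-off for exact multi-query formulas\\ for the QR retraction on the Stiefel manifold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Line searches and interpolation schemes evaluate a retraction many times along one tangent direction. For the polar factor and polar-light retractions on the Stiefel manifold $\St(n,p)$, all matrix decompositions can be moved into a preprocessing step. Jensen and Zimmermann asked whether the QR retraction also has an efficient realization in terms of precomputed quantities.

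We consider exact formulas which, apart from a constant $(n\times 2p)$ left factor, are polynomials of degree at most $k$ in $N$ stored numbers and of degree at most $k$ in $M$ scalar functions of the step size. The preprocessing and the scalar functions are arbitrary. Both polar retractions have such formulas with $k=2$, $N=2p^2$ and $M=2p$.

For the QR retraction, we determine the least $N$ for all $n\ge p$, $k\ge1$ and $p\le M\le p^2$. Up to absolute constant factors, $p^2+N$ equals $\nu p^2$, where $\nu$ is the least positive integer with $\binom{k+\nu}{k}\ge p^2/M$. With $\Theta(p)$ scalar functions, a fixed degree $k$ thus requires $\Theta(p^{2+1/k})$ stored numbers, and $O(p^2)$ stored numbers suffice if and only if the degree grows at least like a positive power of $p$. Within this class of formulas, the question has a negative answer for large $p$.
\end{abstract}

\section{Introduction}

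Many algorithms on manifolds use a retraction $R$ through its curves $t\mapsto R_{\hat U}(t\xi)$. The base point $\hat U$ and the direction $\xi$ stay fixed, while $t$ runs through trial step sizes or interpolation parameters. It then pays to do the matrix decompositions once, before the first value of $t$ is known.

This work is concerned with such multi-query formulas on the Stiefel manifold $\St(n,p)$. In their paper on the polar-light retraction, Jensen and Zimmermann \cite{JZ} compare several maps from this point of view, among them
\begin{enumerate}[(1)]
\item the polar factor retraction \cite{AMS},
\item the polar-light retraction \cite{JZ,JZ2},
\item the Cayley retraction \cite{WY} and the Riemannian exponential \cite{EAS},
\item the QR retraction \cite{AMS}.
\end{enumerate}
They write the curves of (1) and (2) as short products of precomputed matrices and $t$-dependent (block) diagonal matrices. A real Schur form does the same for (3). For (4), they compute a new QR decomposition for every $t$, and they leave open whether an efficient realization with precomputed matrices exists \cite[Section 5]{JZ}.

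The question is posed informally. We read it as asking for an exact formula of the kind available for (1) and (2), in which no dense matrix is factored or inverted at query time. We measure such a formula by the number $N$ of stored values, the number $M$ of data-dependent scalar functions of $t$, and the degree $k$ with which these enter (Definition~\ref{def:formula}). For (1)--(3), one can take $k=2$, $N=3p^2$ and $M=3p$.

In this work, we find the whole trade-off between the three quantities for the QR retraction, up to constant factors, for $p\le M\le p^2$ (Theorem~\ref{thm:main}). If $p\le M=O(p)$ and $p\to\infty$, its main consequences are:
\begin{itemize}
\item At a fixed degree $k$, the least storage is $\Theta(p^{2+1/k})$. At the degree of the polar-light formula, this is $\Theta(p^{5/2})$.
\item At degree $\lceil\log_2p\rceil$, the least storage is $\Theta(p^2\log p)$.
\item Storage $O(p^2)$ is possible if and only if $k\ge p^{\delta}$ for some fixed $\delta>0$.
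\item The lower bounds apply to almost every tangent vector, however expensive the preprocessing is. The matching constructions apply to every tangent vector.
\end{itemize}

The QR retraction is governed by the Cholesky factors of the shifted matrices $I+t^2\xi^T\xi$. Approximate updates of triangular factors under a shift have been studied for preconditioning \cite{BB,BDDM}. A different impossibility result on the Stiefel manifold is due to Wang and Lim \cite{WL}, who show that the Riemannian logarithm is not elementary. The QR curve is elementary, and the issue here is the size of its formulas. We are not aware of a published storage bound for this problem.

Our lower bound uses the dimension argument of Shoup and Smolensky \cite{SS}; see also \cite{Raz,KV}. The new ingredient is a degeneration in which the Gram--Schmidt coefficients of a shifted matrix turn into $\Theta(p^2)$ scalar resolvents with independent poles. The upper bounds adapt the recursive use of minimal polynomial bases \cite{Forney} in the matrix inversion algorithms of Jeannerod and Villard \cite{JV} and of Zhou, Labahn and Storjohann \cite{ZLS}. For large degrees, we combine it with power series lifting and with checkpointing. Binomial trade-offs are familiar in checkpointing from the work of Griewank \cite{Griewank}. The proofs below do not require results from these references.

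\emph{Organization:} Section~\ref{sec:background} recalls the QR retraction and defines the class of formulas. The trade-off is stated and proved in Section~\ref{sec:main}. Its scope and some open questions are discussed in Section~\ref{sec:conclusions}.

\section{Background}\label{sec:background}

For $n\ge p$, the Stiefel manifold and its tangent spaces are
\[
\St(n,p)=\{U\in\R^{n\times p}\mid U^TU=I_p\},\qquad
T_{\hat U}\St(n,p)=\{\xi\in\R^{n\times p}\mid \hat U^T\xi+\xi^T\hat U=0\}.
\]
A tangent vector splits as $\xi=\hat UA+\xi_\perp$, with $A$ skew-symmetric and $\hat U^T\xi_\perp=0$. We write $X_{[l]}$ for the leading $(l\times l)$-block of a matrix $X$. Transposes of complex matrices are taken without conjugation, and $\ii$ is the imaginary unit.

\subsection{The QR retraction}

The QR retraction maps $\xi$ to the column-orthonormal factor of $\hat U+\xi$, where the triangular factor has a positive diagonal. Put $S=\xi^T\xi$. Then $(\hat U+t\xi)^T(\hat U+t\xi)=I+t^2S$. Let $I+t^2S=C(t)^TC(t)$ be the Cholesky decomposition, with $C(t)$ upper triangular. The \emph{QR curve} of $(\hat U,\xi)$ is
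\begin{equation}\label{eq:QR}
Q(t)=R^{\mathsf{QR}}_{\hat U}(t\xi)=(\hat U+t\xi)\,G(t),\qquad G(t)=C(t)^{-1}.
\end{equation}
It satisfies
\begin{equation}\label{eq:GfromQ}
(I+t^2S)\,G(t)=C(t)^T=(\hat U+t\xi)^TQ(t).
\end{equation}
Since $G(t)$ is upper triangular and $C(t)^T$ is lower triangular, the $l$th column of $G(t)$ is, for $t\neq0$,
\begin{equation}\label{eq:GS}
G(t)e_l=G_{ll}(t)\begin{bmatrix}-g_l(t^{-2};S)\\ 1\\ 0\end{bmatrix},
\qquad
g_l(s;S)=(sI+S_{[l-1]})^{-1}\begin{bmatrix}S_{1l}\\ \vdots\\ S_{l-1,l}\end{bmatrix}.
\end{equation}
We call the entries of $g_l$ the \emph{Gram--Schmidt coefficients}. They are rational functions of $S_{[l]}$, and as such they extend to complex symmetric matrices.

\subsection{Formulas with precomputed data}

\begin{definition}\label{def:formula}
A \emph{formula of type} $(k,N,M)$ is a family of polynomial maps
\[
\Phi_t:\R^N\times\R^M\to\R^{2p\times p},\qquad (c,f)\mapsto\Phi_t(c,f),\qquad t\in[0,1],
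\]
whose entries have total degree at most $k$ in $c$ and total degree at most $k$ in $f$. The coefficients may depend on $t$ in any way. The formula \emph{represents} a curve $\gamma:[0,1]\to\R^{n\times p}$ if there are $W\in\R^{n\times2p}$, $c\in\R^N$ and a function $f:[0,1]\to\R^M$ such that
\[
\gamma(t)=W\,\Phi_t(c,f(t))\qquad\text{for all }t\in[0,1].
\]
A \emph{$t$-parameterization of type} $(k,N,M)$ of a retraction $R$ is a finite list of such formulas, such that each curve $t\mapsto R_{\hat U}(t\xi)$ is represented by one of them.
\end{definition}

The preprocessing selects a formula from the list and produces $W$, $c$ and $f$. Their dependence on $(\hat U,\xi)$ is unrestricted. The factor $W$ removes the dimension $n$ from the problem and is not counted in $N$. No cost is charged for evaluating $f$ or $\Phi_t$. Thus sums, matrix products, entrywise products and transposes are all admissible, with intermediate matrices of any size.

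For example, an eigendecomposition $S=V\Lambda V^T$ gives the polar factor curve as
\[
R^{\mathsf{PF}}_{\hat U}(t\xi)=\begin{bmatrix}\hat UV&\xi V\end{bmatrix}
\begin{bmatrix}I\\ tI\end{bmatrix}(I+t^2\Lambda)^{-1/2}\,V^T,
\]
which is of type $(1,p^2,p)$. With a real Schur form $A=P\Theta P^T$ and with $\xi_\perp^T\xi_\perp=V\Lambda V^T$, the polar-light curve \cite[Section 3.3]{JZ} is
\[
R^{\mathsf{PL}}_{\hat U}(t\xi)=\begin{bmatrix}\hat UP&\xi_\perp P\end{bmatrix}
\begin{bmatrix}\exp(t\Theta)\\ tI\end{bmatrix}(P^TV)\,(I+t^2\Lambda)^{-1/2}\,V^T,
\]
which is of type $(2,2p^2,2p)$.

The Cayley curves and the geodesics of the $\beta$-metrics have the forms $\operatorname{Cay}(\frac t2\Omega)\hat U$ and $\exp(t\Omega)\hat U\exp((1-2\beta)tA)$; see \cite[(3.14), (3.9)]{JZ}. In both cases $\Omega$ is skew-symmetric and leaves the column space of $[\hat U\ \xi]$ invariant. Take for $W$ a real Schur basis of $\Omega$ on this space, padded with zero columns, and store $W^T\hat UP$ and $P^T$. This gives the type $(2,3p^2,3p)$.

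\section{The storage cost of the QR retraction}\label{sec:main}

For an integer $k\ge1$ and a real number $L\ge1$, let
\[
\nu(k,L)=\min\Big\{\nu\in\{1,2,\dots\}\ \Big|\ \tbinom{k+\nu}{k}\ge L\Big\}.
\]

\begin{theorem}\label{thm:main}
There are absolute constants $\kappa_1,\kappa_2>0$ with the following property. Let $n\ge p$, $k\ge1$ and $p\le M\le p^2$, and put $L=p^2/M$ and $\nu=\nu(k,L)$.
\begin{enumerate}[(a)]
\item Suppose that $p^2+N<\kappa_1\nu p^2$. For every formula of type $(k,N,M)$ and every $\hat U\in\St(n,p)$, the tangent vectors whose QR curve is represented by the formula form a set of measure zero in $T_{\hat U}\St(n,p)$.
\item The QR retraction on $\St(n,p)$ has a $t$-parameterization of type $(k,N,M)$ with $N\le\kappa_2\nu p^2$.
\end{enumerate}
\end{theorem}

Let $N^*$ be the least $N$ for which the QR retraction has a $t$-parameterization of type $(k,N,M)$. Finitely many null sets do not cover a tangent space, so the theorem gives $p^2+N^*=\Theta(\nu p^2)$.

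\begin{corollary}\label{cor:regimes}
Let $p\to\infty$, with any $n\ge p$.
\begin{enumerate}[(a)]
\item If $p\le M=O(p)$ and $k$ is fixed, then $N^*=\Theta(p^{2+1/k})$.
\item If $p\le M=O(p)$ and $k=\lceil\log_2p\rceil$, then $N^*=\Theta(p^2\log p)$.
\item If $p\le M=O(p)$, then $N^*=O(p^2)$ if and only if $k\ge p^\delta$ for some $\delta>0$ and all large $p$.
\item If $p\le M\le p^2$, $k$ is fixed and $N^*=O(p^2)$, then $M=\Omega(p^2)$.
\end{enumerate}
\end{corollary}

\begin{proof}
The bounds $\nu^k/k!\le\binom{k+\nu}{k}\le(\nu+1)^k$ give $\nu=\Theta(L^{1/k})$ for fixed $k$. This proves (a) and (d). The same bounds with $k$ and $\nu$ exchanged prove (c). In (b), we have $\nu\le k$ because $\binom{2k}{k}\ge2^k\ge L$. On the other hand, $(e(1+k/\nu))^\nu\ge\binom{k+\nu}{k}\ge L=\Omega(2^k)$ forces $\nu=\Omega(k)$.
\end{proof}

Part (a) of the theorem is proved in Sections~\ref{sec:resolvents} and~\ref{sec:lower}, and part (b) in Sections~\ref{sec:product} and~\ref{sec:compress}.

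\subsection{Independent resolvents in the Gram--Schmidt process}\label{sec:resolvents}

Each step of the Cholesky decomposition is an update of rank one. The first lemma shows that, up to diagonal similarity and an arbitrarily small error, a single rank-one update can replace every entry of a diagonal matrix, and that this can be repeated.

\begin{lemma}\label{lem:rankone}
Let $x_{ij}\in\R$ for $1\le i,j\le m$, and put $\Delta_j=\diag(\eps^{2j},\eps^{4j},\dots,\eps^{2mj})$. For all small $\eps>0$, there are matrices $T_1,\dots,T_m\in\R^{m\times m}$ with $\rank(T_{j+1}-T_j)\le1$ for $j<m$, such that
\[
\lim_{\eps\to0}\Delta_j^{-1}T_j\Delta_j=\diag(x_{1j},\dots,x_{mj}),\qquad j=1,\dots,m.
\]
\end{lemma}

\begin{proof}
Put $x_{ij}=0$ for $j\notin\{1,\dots,m\}$. For each integer $a$, define row vectors of length $m$ by
\[
u_a=\big(\eps^{(a-i)^2}\big)_{i=1}^m,\qquad v_a=\big(\eps^{(a-i)^2}x_{i,a-i}\big)_{i=1}^m .
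\]
Let $P_j$ have the rows $u_{j+1},\dots,u_{j+m}$, and let $X_j$ have the rows $v_{j+1},\dots,v_{j+m}$. The identity $(j+a-i)^2=j^2+2ja+(a-i)^2-2ji$ gives
\[
P_j=\eps^{j^2}\Delta_j\tilde P\Delta_j^{-1},\qquad X_j=\eps^{j^2}\Delta_j\tilde X_j\Delta_j^{-1},
\]
where
\[
\tilde P=\big(\eps^{(a-i)^2}\big)_{a,i=1}^m,\qquad
\tilde X_j=\big(\eps^{(a-i)^2}x_{i,j+a-i}\big)_{a,i=1}^m .
\]
As $\eps\to0$, we have $\tilde P\to I$ and $\tilde X_j\to\diag(x_{1j},\dots,x_{mj})$. Hence
\[
T_j:=P_j^{-1}X_j=\Delta_j\tilde P^{-1}\tilde X_j\Delta_j^{-1}
\]
is defined for small $\eps$ and has the stated limit.

By construction, $u_aT_j=v_a$ for $j+1\le a\le j+m$. The $m-1$ linearly independent rows $u_{j+2},\dots,u_{j+m}$ therefore annihilate $T_{j+1}-T_j$.
\end{proof}

We now place this chain of updates inside one symmetric matrix of size $q=6m$. For a complex symmetric $(q\times q)$-matrix $S$ and $1\le i,j\le m$, define
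\begin{equation}\label{eq:y}
y_{ij}(s;S)=\big(g_{l_j}(s;S)\big)_i+\ii\,\big(g_{l_j}(s;S)\big)_{m+i},\qquad l_j=2m+4j-3 .
\end{equation}

\begin{lemma}\label{lem:independent}
Let $s_1,\dots,s_r>0$ be distinct. The $r^{m^2}$ rational functions
\[
Y_\rho(S)=\prod_{i,j=1}^m y_{ij}(s_{\rho(i,j)};S),\qquad \rho:\{1,\dots,m\}^2\to\{1,\dots,r\},
\]
are linearly independent over $\C$.
\end{lemma}

\begin{proof}
Fix positive numbers $x_{ij}$ and take $T_j,\Delta_j$ from Lemma~\ref{lem:rankone}. Let $\eps$ be so small that all matrices $s_hI+T_j$ are invertible. Write $\mathbf 1\in\R^m$ for the vector of ones, and set
\[
\Gamma=\begin{bmatrix}I_m&\ii I_m\\ \frac12I_m&-\frac{\ii}{2}I_m\end{bmatrix},\qquad
B_j=\Gamma^{-1}\begin{bmatrix}T_j&0\\0&T_j^T\end{bmatrix}\Gamma,\qquad
w_j=\Gamma^{-1}\begin{bmatrix}\Delta_j\mathbf 1\\0\end{bmatrix}.
\]
We have $\Gamma\Gamma^T=\Pi:=\left[\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right]$. Thus $\Gamma^T=\Gamma^{-1}\Pi$ and $\Gamma^{-T}=\Pi\Gamma$, which gives $B_j^T=B_j$.

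For $j<m$, the complex symmetric matrix $B_j-w_jw_j^T-B_{j+1}$ has rank at most three. A complex quadratic form of rank at most three is a sum of three squares. So we can write
\[
B_j-w_jw_j^T-B_{j+1}=z_{4j-2}z_{4j-2}^T+z_{4j-1}z_{4j-1}^T+z_{4j}z_{4j}^T .
\]
Put $z_{4j-3}=w_j$ for $j\le m$, and $z_{4m-2}=z_{4m-1}=z_{4m}=0$. Then
\begin{equation}\label{eq:telescope}
B_1-\sum_{a<4j-3}z_az_a^T=B_j,\qquad j=1,\dots,m.
\end{equation}
With $Z=[z_1\ \cdots\ z_{4m}]$ and $\eta>0$, consider the complex symmetric $(q\times q)$-matrix
\[
S^\eta=\begin{bmatrix}B_1&\eta^{-1}Z\\ \eta^{-1}Z^T&\eta^{-2}I_{4m}\end{bmatrix}.
\]

Let $s\in\{s_1,\dots,s_r\}$. The Schur complement of the lower right block in $sI+S^\eta_{[l_j-1]}$ is
\[
sI+B_1-\frac1{1+s\eta^2}\sum_{a<4j-3}z_az_a^T .
\]
By \eqref{eq:telescope}, it tends to the invertible matrix $sI+B_j$ as $\eta\to0$. Hence $g_{l_j}(s;S^\eta)$ is defined for small $\eta$. The right-hand side of its linear system \eqref{eq:GS} consists of $\eta^{-1}w_j$ followed by zeros. The first $2m$ entries of $\eta\,g_{l_j}(s;S^\eta)$ therefore tend to $(sI+B_j)^{-1}w_j$. The linear combination in \eqref{eq:y} is given by the $i$th row of $\Gamma$, so
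\[
\lim_{\eta\to0}\eta\,y_{ij}(s;S^\eta)=e_i^T(sI+T_j)^{-1}\Delta_j\mathbf 1
=\eps^{2ij}\,e_i^T(sI+\Delta_j^{-1}T_j\Delta_j)^{-1}\mathbf 1 .
\]
Lemma~\ref{lem:rankone} now yields
\begin{equation}\label{eq:limit}
\lim_{\eps\to0}\ \lim_{\eta\to0}\ \eps^{-2ij}\,\eta\,y_{ij}(s;S^\eta)=\frac1{s+x_{ij}} .
\end{equation}

Suppose that $\sum_\rho a_\rho Y_\rho=0$. Evaluate this identity at $S^\eta$ and multiply it by $\prod_{i,j}(\eps^{-2ij}\eta)$. This factor does not depend on $\rho$. By \eqref{eq:limit},
\[
\sum_\rho a_\rho\prod_{i,j=1}^m\frac1{s_{\rho(i,j)}+x_{ij}}=0\qquad\text{for all positive }x_{ij}.
\]
The $r$ functions $x\mapsto(s_h+x)^{-1}$ are linearly independent. Hence so are their products in the $m^2$ separate variables $x_{ij}$, and all $a_\rho$ vanish.
\end{proof}

The complex matrices $S^\eta$ serve only to show that certain rational functions are not identically zero. The conclusion will be applied to real tangent vectors.

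\subsection{The lower bound}\label{sec:lower}

A formula with few stored numbers confines the products $Y_\rho$ to a small space of polynomials. Following \cite{SS}, we compare dimensions.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\hat U$ and a formula $\Phi$ of type $(k,N,M)$. Assume that the set $\mathcal X$ of tangent vectors whose QR curve it represents is not a null set. We must show that $p^2+N\ge\kappa_1\nu p^2$.

Put $m=\lfloor p/12\rfloor$ and $q=6m$. If $p\ge12$, then $p\le23m$, so that $p^2\le529m^2$. If $p<12$ or $m^2<M$, then $L\le529$ and hence $\nu\le529$. In these cases any $\kappa_1\le1/529$ will do. Otherwise, let
\[
r=\lfloor m^2/M\rfloor,\qquad\text{so that}\qquad L/1058\le r\le m,\qquad Mr\le m^2 .
\]
Choose distinct $t_1,\dots,t_r\in(0,1]$ and put $s_h=t_h^{-2}$.

\emph{Step 1: the coefficients $y_{ij}$ as values of fixed polynomials.}
Let $\xi\in\mathcal X$, with data $W,c,f$, and let $S=\xi^T\xi=V\Lambda V^T$ be an eigendecomposition. By \eqref{eq:GfromQ},
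\begin{equation}\label{eq:Gpoly}
G(t)=V(I+t^2\Lambda)^{-1}(W_0+tW_1)\,\Phi_t(c,f(t)),
\end{equation}
where $W_0=V^T\hat U^TW$ and $W_1=V^T\xi^TW$ are of size $p\times2p$. By \eqref{eq:GS},
\[
y_{ij}(s_h;S_{[q]})=-\frac{G_{i,l_j}(t_h)+\ii\,G_{m+i,l_j}(t_h)}{G_{l_j,l_j}(t_h)} .
\]
Let $\varphi=(f(t_1),\dots,f(t_r))$. Collect in a vector $\alpha$ the entries of $V$, $W_0$ and $W_1$, the diagonal entries of the matrices $(I+t_h^2\Lambda)^{-1}$, and the numbers $1/G_{l_j,l_j}(t_h)$. Then $\varphi$ has at most $m^2$ entries, and $\alpha$ has
\[
5p^2+pr+mr\le6p^2\le3174m^2
\]
entries. The formulas above show that
\begin{equation}\label{eq:P}
y_{ij}(s_h;S_{[q]})=P_{ijh}(c,\varphi,\alpha),
\end{equation}
where the complex polynomial $P_{ijh}$ does not depend on $\xi$. Its degrees in $c$, $\varphi$ and $\alpha$ are at most $k$, $k$ and $4$.

\emph{Step 2: the products $\prod_{i,j}P_{i,j,\rho(i,j)}$ are linearly independent.}
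Suppose that they satisfy a linear relation with coefficients $a_\rho$ that are not all zero. By \eqref{eq:P}, the function $\sum_\rho a_\rho Y_\rho$ vanishes at $(\xi^T\xi)_{[q]}$ for every $\xi\in\mathcal X$. By Lemma~\ref{lem:independent}, this rational function is nonzero. Multiplying it by a product of powers of the determinants $\det(s_hI+S_{[l_j-1]})$ gives a nonzero polynomial $\Psi$ on the symmetric $(q\times q)$-matrices with
\[
\Psi\big((\xi^T\xi)_{[q]}\big)=0\qquad\text{for all }\xi\in\mathcal X .
\]
Since $2q\le p$, every $B\in\R^{q\times q}$ defines a tangent vector
\[
\xi=\hat U\begin{bmatrix}0&-B^T&0\\ B&0&0\\ 0&0&0\end{bmatrix}
\qquad\text{with}\qquad(\xi^T\xi)_{[q]}=B^TB .
\]
The matrices $B^TB$ include an open set of real symmetric matrices, on which $\Psi$ cannot vanish identically. So $\xi\mapsto\Psi((\xi^T\xi)_{[q]})$ is a nonzero polynomial on the tangent space. Its zero set has measure zero and contains $\mathcal X$, which is a contradiction.

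\emph{Step 3: counting monomials.}
Put $\mu=\lfloor N/m^2\rfloor+1$, so that $N\le\mu m^2$. The $r^{m^2}$ products of Step 2 have degrees at most $km^2$, $km^2$ and $4m^2$ in $c$, $\varphi$ and $\alpha$. Therefore
\begin{equation}\label{eq:count}
r^{m^2}\le\binom{(k+\mu)m^2}{km^2}\binom{(k+1)m^2}{m^2}\binom{3178m^2}{4m^2}.
\end{equation}
By $\binom ab\le(ea/b)^b$, the last two factors are at most $(e(k+1))^{m^2}$ and $(795e)^{4m^2}$. For the first factor,
\[
\binom{(k+\mu)m^2}{km^2}^{1/m^2}\le\frac{(k+\mu)^{k+\mu}}{k^k\mu^\mu}\le3\sqrt k\,\binom{k+\mu}{k}.
\]
Here the first inequality follows from the binomial theorem. The second follows from Stirling's bounds $\sqrt{2\pi a}\,(a/e)^a\le a!\le e\sqrt a\,(a/e)^a$. Taking $m^2$th roots in \eqref{eq:count} gives
\begin{equation}\label{eq:almost}
L\le\kappa_0\,(k+1)^2\binom{k+\mu}{k}
\end{equation}
with an absolute constant $\kappa_0$.

It remains to absorb the factor $\kappa_0(k+1)^2$. For every integer $u\ge1$,
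\[
\binom{k+2u}{k}\Big/\binom{k+u}{k}=\prod_{i=u+1}^{2u}\Big(1+\frac ki\Big)\ge\Big(1+\frac k{2u}\Big)^{u}\ge1+\frac k2 .
\]
Choose an absolute integer $d\ge2$ with $(3/2)^{d-2}\ge4\kappa_0$. Then $(1+k/2)^d\ge\kappa_0(k+1)^2$ for all $k\ge1$, and \eqref{eq:almost} implies $\binom{k+2^d\mu}{k}\ge L$. Hence
\[
\nu\le2^d\mu\le2^d\cdot529\,\frac{p^2+N}{p^2}.
\]
The claim holds with $\kappa_1=2^{-d}/529$.
\end{proof}

\subsection{A product formula}\label{sec:product}

We turn to the constructions. Let $S=\xi^T\xi$ for an arbitrary tangent vector, and put $H(\tau)=I+\tau S$. The indeterminate $\tau$ stands for $t^2$. For a nonempty interval $J\subseteq\{1,\dots,p\}$, consider the $\R[\tau]$-module
\[
\mathcal K_J=\big\{x\in\R[\tau]^p\ \big|\ x_i=0\text{ for }i>\max J,\quad (Hx)_i=0\text{ for }i<\min J\big\}.
\]
If $J'\subseteq J$, then $\mathcal K_{J'}\subseteq\mathcal K_J$. The next lemma collects the facts on minimal bases \cite{Forney} that we need.

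\begin{lemma}\label{lem:basis}
The module $\mathcal K_J$ has a basis matrix $K_J\in\R[\tau]^{p\times|J|}$, with column degrees $d^J_1,\dots,d^J_{|J|}$, such that
\begin{enumerate}[(a)]
\item $\deg(K_Jv)=\max_i(d^J_i+\deg v_i)$ for all $v\in\R[\tau]^{|J|}$,
\item $\sum_i(d^J_i+1)\le p$,
\item the rows of $K_J(0)$ with indices in $J$ form an invertible matrix.
\end{enumerate}
For $J=\{1,\dots,p\}$, one can take $K_J=I_p$.
\end{lemma}

\begin{proof}
Let $a=\min J-1$. The module is the kernel of an $(a\times(a+|J|))$-matrix of polynomials, which equals $[I_a\ 0]$ at $\tau=0$. It is therefore free of rank $|J|$. Choose a basis with the least sum of degrees.

The leading coefficient vectors of this basis are linearly independent. Otherwise, take a column of largest degree among those occurring in a linear relation. Adding monomial multiples of the other columns to it would lower its degree and preserve the basis property. This independence gives (a).

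By (a), for large $D$ the elements of degree at most $D$ form a real vector space of dimension $\sum_i(D+1-d_i^J)$. This space is also defined by $a(D+2)$ linear equations in $(a+|J|)(D+1)$ unknowns. So its dimension is at least $|J|(D+1)-a$. Hence $\sum_id_i^J\le a$, and (b) follows.

If $K_J(0)v=0$ for a constant vector $v$, then $K_Jv/\tau\in\mathcal K_J$. Since $K_J$ is a basis, $v/\tau$ is a polynomial vector, and so $v=0$. Thus $K_J(0)$ has full column rank. Its rows outside $J$ vanish because $H(0)=I$, which proves (c).
\end{proof}

Fix integers $b\ge2$ and $\ell\ge1$ with
\begin{equation}\label{eq:tree}
b^\ell\ge2L=2p^2/M .
\end{equation}
We build a tree of intervals, with $\{1,\dots,p\}$ on level $0$. Each interval $J$ on one of the levels $0,\dots,\ell-1$ is split into at most $b$ consecutive nonempty intervals of length at most $\lceil|J|/b\rceil$. These are its children. The intervals on level $\ell$ are the leaves. By \eqref{eq:tree} and $M\ge p$, their lengths are at most $\lceil p/b^\ell\rceil\le\lfloor M/p\rfloor$.

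\begin{proposition}\label{prop:product}
Under \eqref{eq:tree}, every QR curve has the form
\begin{equation}\label{eq:product}
Q(t)=\begin{bmatrix}\hat U&\xi\end{bmatrix}\begin{bmatrix}I\\ tI\end{bmatrix}
F^{(1)}(t^2)\cdots F^{(\ell)}(t^2)\,D(t),\qquad t\in\R .
\end{equation}
Here each $F^{(h)}$ is a $(p\times p)$-matrix of polynomials with at most $bp^2$ coefficients in total, and $D(t)$ is block diagonal with one block for each leaf. This is a $t$-parameterization of type $(\ell,\ell bp^2,M)$.
\end{proposition}

\begin{proof}
If $J'$ is a child of $J$, then
\[
K_{J'}=K_JF_{J'}\qquad\text{with}\qquad F_{J'}\in\R[\tau]^{|J|\times|J'|}.
\]
By Lemma~\ref{lem:basis}(a), the $i$th column of $F_{J'}$ has degree at most $d_i^{J'}$. By Lemma~\ref{lem:basis}(b), $F_{J'}$ has at most $|J|p$ coefficients.

For $J$ on level $h-1$, place the matrices $F_{J'}$ of its children side by side. This gives a square block of size $|J|$ with at most $b|J|p$ coefficients. Let $F^{(h)}$ be the block diagonal matrix of these blocks. It has at most $bp^2$ coefficients. By induction, $F^{(1)}\cdots F^{(h)}$ consists of the matrices $K_J$ of level $h$, placed side by side.

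Put $\delta_j=\det H_{[j]}$ and $\delta_0=1$. Let $x_j\in\R[\tau]^p$ be the last column of the adjugate of $H_{[j]}$, padded with zeros. Its $j$th entry is $\delta_{j-1}$, and the first $j$ entries of $Hx_j$ are $0,\dots,0,\delta_j$. Hence $x_j\in\mathcal K_{\{j\}}$ and $x_j^THx_j=\delta_{j-1}\delta_j$. The vector $G(t)e_j$ satisfies the same linear conditions as $x_j(t^2)$, has a positive $j$th entry, and has unit length with respect to $H(t^2)$. So
\[
G(t)e_j=\frac{x_j(t^2)}{\sqrt{\delta_{j-1}(t^2)\,\delta_j(t^2)}} .
\]
For the leaf $J$ that contains $j$, write $x_j=K_Jv_j$ with a polynomial vector $v_j$. Let the block of $D(t)$ that belongs to $J$ have the columns $v_j(t^2)/\sqrt{\delta_{j-1}(t^2)\delta_j(t^2)}$, $j\in J$. Then $G(t)=F^{(1)}(t^2)\cdots F^{(\ell)}(t^2)D(t)$, and \eqref{eq:product} follows from \eqref{eq:QR}.

Take the coefficients of the $F^{(h)}$ as the stored numbers. Take the entries of the blocks of $D(t)$ as the scalar functions; there are at most $p\lfloor M/p\rfloor\le M$ of them. The resulting formula has degree at most $\ell$ in the former and degree one in the latter. It depends on $\xi$ only through the list of degrees $d_i^J$, for which there are finitely many possibilities.
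\end{proof}

\begin{remark}\label{rem:apply}
For $M=p$, $b=2$ and $\ell=\lceil\log_2 2p\rceil$, the matrix $D(t)$ is diagonal. Its entries are formed from the scalar polynomials $v_j$ and $\delta_j$, which have degree at most $p$. After preprocessing, \eqref{eq:product} therefore applies $Q(t)$ or $Q(t)^T$ to a vector with $O(np+p^2\log p)$ arithmetic operations and $p$ square roots.
\end{remark}

\subsection{Trading storage for degree}\label{sec:compress}

In Proposition~\ref{prop:product}, each level costs $bp^2$ stored numbers and one unit of degree. The factor $b$ can be moved from the storage to the degree.

\begin{proposition}\label{prop:compress}
Under \eqref{eq:tree}, the QR retraction has a $t$-parameterization of type $(6b\ell,\ 12(\ell+1)p^2,\ M)$.
\end{proposition}

\begin{proof}
We keep \eqref{eq:product}. We store at most $12p|J|$ numbers for each interval $J$ of the tree, and we express every coefficient of every $F_{J'}$ as a polynomial of degree at most $6b$ in the stored numbers. These polynomials will depend only on the list of degrees $d_i^J$. This proves the proposition, because the lengths $|J|$ on each of the $\ell+1$ levels add up to $p$.

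\emph{The stored numbers.}
Let $Z_J$ and $Y_J$ be the square matrices formed by the rows with indices in $J$ of $K_J$ and of $HK_J$, respectively. By Lemma~\ref{lem:basis}(c), $Y_J(0)=Z_J(0)$ is invertible. So $\Sigma=Y_JZ_J^{-1}$ is a matrix of power series with $\Sigma(0)=I$. Its leading principal minors are units in $\R[[\tau]]$. Hence $\Sigma=\Sigma_L\Sigma_U$, with invertible lower and upper triangular matrices of power series. Put $\theta=\lceil p/|J|\rceil$, and store
\begin{enumerate}[(i)]
\item all coefficients of $Y_J$ and $Z_J$;
\item the first $\theta$ coefficient matrices of $Z_J^{-1}$, $\Sigma$, $\Sigma_L^{-1}$ and $\Sigma_U^{-1}$;
\item a checkpoint for each child $J'$, each column $v=F_{J'}e_u$ and each positive multiple $a\le d_u^{J'}$ of $b\theta$. It consists of the coefficients of $v_i$ of the orders $a-d_i^J-1,\dots,a-1$, for $i=1,\dots,|J|$, where negative orders are omitted.
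\end{enumerate}
By Lemma~\ref{lem:basis}(b), item (i) takes at most $3p|J|$ numbers. Item (ii) takes $4|J|^2\theta\le8p|J|$ numbers. Again by Lemma~\ref{lem:basis}(b), a checkpoint has at most $p$ numbers, and each child has at most $p/(b\theta)\le|J|/b$ checkpoints. So item (iii) takes at most $p|J|$ numbers.

\emph{An approximate inverse.}
Fix a child $J'$ of $J$. Partition $J$ into the indices below $\min J'$ and the remaining ones. Let $X$ have the rows of $Y_J$ on the first part and the rows of $Z_J$ on the second. Since the columns of $K_JF_{J'}=K_{J'}$ lie in $\mathcal K_{J'}$,
\begin{equation}\label{eq:XF}
XF_{J'}=\begin{bmatrix}0\\ Z_{J'}\\ 0\end{bmatrix}.
\end{equation}
With respect to the partition,
\[
X=\begin{bmatrix}\Sigma_{11}&\Sigma_{12}\\0&I\end{bmatrix}Z_J,\qquad
X^{-1}=Z_J^{-1}\begin{bmatrix}\Sigma_{11}^{-1}&-\Sigma_{11}^{-1}\Sigma_{12}\\0&I\end{bmatrix},\qquad
\Sigma_{11}^{-1}=(\Sigma_U^{-1})_{11}(\Sigma_L^{-1})_{11}.
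\]
Inserting the truncated series from (ii) gives a polynomial matrix $P\equiv X^{-1}\pmod{\tau^\theta}$. Its coefficients have degree at most $4$ in the stored numbers. The matrix
\[
P'=\sum_{i=0}^{b-1}(I-PX)^iP
\qquad\text{satisfies}\qquad
P'X=I-(I-PX)^b\equiv I\pmod{\tau^{b\theta}},
\]
and its coefficients have degree at most $5(b-1)+4$ in the stored numbers.

\emph{Recovering $F_{J'}$.}
For a polynomial vector $w$ and $a\ge0$, write $w=w_{<a}+\tau^aw_{\ge a}$ with $\deg w_{<a}<a$. Let $v=F_{J'}e_u$, and let $a\le d_u^{J'}$ be a nonnegative multiple of $b\theta$. By \eqref{eq:XF}, the coefficients of $w=Xv$ are zeros or numbers stored for $J'$. We have $Xv_{\ge a}=w_{\ge a}-(Xv_{<a})_{\ge a}$, and therefore
\begin{equation}\label{eq:restart}
v_{\ge a}\equiv P'\big(w_{\ge a}-(Xv_{<a})_{\ge a}\big)\pmod{\tau^{b\theta}} .
\end{equation}
The $i$th column of $X$ has degree at most $d_i^J+1$. Hence $(Xv_{<a})_{\ge a}$ involves only the coefficients of $v$ in the checkpoint at $a$, and it vanishes for $a=0$. So \eqref{eq:restart} expresses the coefficients of $v$ of the orders $a,\dots,a+b\theta-1$ as polynomials in the stored numbers, of degree at most $5(b-1)+4+2\le6b$. As $a$ varies, this covers all coefficients of $v$.
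\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By the definition of $\nu$,
\begin{equation}\label{eq:Lbounds}
L\le\binom{k+\nu}{k}\le\min\Big\{\Big(\frac{e(k+\nu)}{k}\Big)^k,\ \Big(\frac{e(k+\nu)}{\nu}\Big)^\nu\Big\}.
\end{equation}
If $k\le1000\nu$, apply Proposition~\ref{prop:product} with $\ell=k$ and $b=\lceil(2L)^{1/k}\rceil\le3L^{1/k}$. The first bound in \eqref{eq:Lbounds} gives
\[
N\le3kL^{1/k}p^2\le3e(k+\nu)p^2\le3003e\,\nu p^2 .
\]
If $k>1000\nu$, put $\ell=2\nu$ and $b=\lfloor k/(12\nu)\rfloor$. For $x\ge1000$, one has $(x/12-1)^2\ge2e(1+x)$. Hence $b^2\ge2e(1+k/\nu)$, and the second bound in \eqref{eq:Lbounds} gives $b^\ell\ge2L$. Proposition~\ref{prop:compress} yields a $t$-parameterization of degree at most $12b\nu\le k$ with $N\le12(2\nu+1)p^2\le36\nu p^2$.
\end{proof}

\begin{remark}
Theorem~\ref{thm:main} also holds for the Cholesky curves $t\mapsto C(t)^T$ of $I+t^2S$, with $n=p$ and with $S$ ranging over the symmetric positive definite matrices in place of the tangent vectors. For the lower bound, \eqref{eq:Gpoly} holds with $W_0=V^TW$ and $W_1=0$, and $S\mapsto\Psi(S_{[q]})$ is a nonzero polynomial. For the upper bound, use $C(t)^T=[I\ \ S]\left[\begin{smallmatrix}I\\ t^2I\end{smallmatrix}\right]G(t)$.
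\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

The multi-query formulas of \cite{JZ} for the polar factor and polar-light retractions combine a bounded degree, $O(p^2)$ stored numbers and $O(p)$ scalar functions. For the QR retraction, no exact formula in the sense of Definition~\ref{def:formula} has all three properties as $p\to\infty$. Any two of them can be achieved, and Theorem~\ref{thm:main} quantifies the price in the third. The obstruction is the ordering of the columns: the nested Gram--Schmidt steps can carry $\Theta(p^2)$ independent poles, whereas the resolvent of a single $(p\times p)$-matrix has at most $p$.

\begin{itemize}
\item The result is asymptotic. The constant $\kappa_1$ obtained from the proof is very small, so the lower bound gives no information at practical dimensions.
\item The lower bound concerns storage and degree. It is not a bound on running time, and it does not cover methods that factor a dense matrix for each $t$. We also do not know whether a formula of bounded degree exists with $O(p^2)$ stored numbers and $\Theta(p^2)$ scalar functions that cost $O(1)$ operations each.
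\item All formulas considered here are exact, and we have not analyzed \eqref{eq:product} in floating-point arithmetic. It would be of interest to find a numerically stable version, and to determine the trade-off when a fixed error is tolerated.
\end{itemize}

\end{document}
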